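\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ang}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem 1}
\newtheorem{lemma}{Lemma}[section]

\title{An Elementary Proof of the Spectral Filtering Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Hazan, Singh and Zhang for predicting linear dynamical systems by spectral filtering. The original analysis draws on Zolotarev bounds for the spectra of Hankel matrices, and on a perturbation inequality for matrix roots. We replace both by elementary properties of the geometric distribution. The proof covers the original filters and parameters, adversarial data, and nonzero initial states. It also shows that every scaled filter has $\ell_1$ norm at most $2$. With retuned parameters, it removes the input dimension and two factors of $\log T$ from the bound.
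\end{abstract}

\section{Introduction}

Fitting a linear dynamical system (LDS) to a time series is a non-convex problem, and the system may remember its inputs for arbitrarily long. Hazan, Singh and Zhang \cite{HSZ} showed that, for symmetric systems, neither difficulty prevents efficient prediction. Their \emph{wave-filtering} algorithm convolves the inputs with a few eigenvectors of a fixed Hankel matrix $Z$, and runs online gradient descent on the resulting features.

The algorithm is much simpler than its analysis, which occupies four appendices and imports two substantial results. One is the theorem of Beckermann and Townsend \cite{BT} on Hankel spectra, which rests on Zolotarev's extremal rational functions. The other is Audenaert's generalization of Mirsky's inequality \cite{Aud}.

We show that neither is needed. The matrix $Z$ is the second moment of a family of truncated geometric distributions, and each required property of the filters follows from this in one paragraph. We use only the spectral theorem, the Cauchy--Schwarz inequality and elementary calculus.

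\subsection{Our contributions}

We reprove the main theorem of \cite{HSZ}.

\begin{informal}[Main regret bound; informal]
On any sequence with bounded inputs and bounded output increments, wave-filtering with polylogarithmically many filters has regret $\tilde O(\sqrt T)$ against norm-bounded LDS predictors with transition matrix $0\preceq A\preceq I$.
\end{informal}

Let $(\sigma_j,\phi_j)$ denote the eigenpairs of $Z$. The savings come in three places.

\begin{itemize}
\item \emph{The size of the filters.} The original proof obtains $\sigma_j^{1/4}\norm{\phi_j}_1=O(\log T)$ by repeatedly doubling the dimension and controlling the perturbation of $Z^{1/4}$. We test $Z$ on a single vector of signs, and obtain the bound $2$.

\item \emph{Spectral decay.} On a dyadic block of indices, every geometric sequence is close to a polynomial of low degree. A dimension count then replaces the Beckermann--Townsend theorem. Our constant in the exponent is weaker, which affects only the constant in the number of filters.

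\item \emph{The reduction to regret.} One inequality bounds both the reconstruction coefficients and the reconstruction error, so no sums of tail eigenvalues arise. The initial state is part of the error term, and a single use of convexity handles that term together with the gradient steps.
\end{itemize}

\subsection{Related work}

The closest work is \cite{HSZ}. From it we take the algorithm, the integral formula for $Z$, the comparator matrix, and the $1/t$ bound on the effect of the initial state. The idea of passing from an average over $\alpha$ to a pointwise bound is also theirs: our Lemma~\ref{lem:coef} merges their Lemmas C.2 and E.4, using a different continuity estimate. The gradient descent calculation is that of Zinkevich \cite{Zin}.

Spectral filtering has since been applied to non-symmetric systems \cite{HLS}, sequence models \cite{ASCH,SYHW}, length generalization \cite{MDA} and control \cite{BBDH}. The later analyses of these Hankel filters that we know of take the spectral decay from \cite{BT} or \cite{HSZ}, and we have not found a horizon-independent $\ell_1$ bound in them. Second-order learners can attain faster rates with spectral features; see, e.g., \cite{RAH}. Our subject is the guarantee for the original algorithm.

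Approximating exponentials on geometrically growing intervals is a classical device from fast Laplace transforms \cite{Rok,Str}. Kapralov, Musco and Sheth \cite{KMS} use a related bucketing argument for low-rank approximation of general positive semidefinite Hankel matrices. Lemma~\ref{lem:decay} is a short instance of this idea. The split into head and tail in Lemma~\ref{lem:mass} is a standard way to prove inequalities of Carlson's type \cite{Car}.

\section{Preliminaries}

Throughout, $\norm{\cdot}$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\norm{\cdot}_F$ is the Frobenius norm. The horizon is $T\ge2$, and $\ell:=\lceil\log_2T\rceil$.

\subsection{Online sequence prediction}

In round $t$, the learner receives $x_t\in\R^n$, predicts $\hat y_t\in\R^m$, and then sees $y_t$. We put $x_t=0$ for $t\le0$, and $y_0$ is known in advance. The data are arbitrary, subject to
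\[ \norm{x_t}\le R_x,\qquad \norm{y_t-y_{t-1}}\le L_y\qquad(1\le t\le T). \]

\subsection{Linear dynamical systems as comparators}

An LDS $\Theta=(A,B,C,D,h_0)$ has states $h_t=Ah_{t-1}+Bx_t$ and outputs $Ch_t+Dx_t$. It predicts by adding the increment of its own output to the last observed response:
\begin{equation}\label{eq:comp}
y_t^\Theta:=y_{t-1}+(CB+D)x_t-Dx_{t-1}+\sum_{i=1}^{T-1}C(A^i-A^{i-1})Bx_{t-i}+C(A^t-A^{t-1})h_0.
\end{equation}
This is the comparator of \cite[Equation (4) and Appendix D.4]{HSZ}. Let $\mathcal H$ be the class of systems, of any hidden dimension, with $A$ symmetric, $0\preceq A\preceq I$, and $\norm B_F,\norm C_F,\norm D_F,\norm{h_0}\le R_\Theta$. Define
\[ \Regret(T):=\sup_{\Theta\in\mathcal H}\;\sum_{t=1}^T\Big(\norm{\hat y_t-y_t}^2-\norm{y^\Theta_t-y_t}^2\Big). \]
As is implicit in \cite{HSZ}, where sums of these parameters are bounded by their products, the upper bounds $R_x,L_y,R_\Theta$ are taken to be at least $1$. We write $\Lambda:=\max\{1,\log(R_\Theta R_xL_yn)\}$.

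\subsection{The Hankel matrix and the geometric distribution}

For $\alpha\in[0,1]$, let $\mu(\alpha)\in\R^T$ have the nonnegative entries $\mu_i(\alpha):=(1-\alpha)\alpha^{i-1}$. For all integers $N\ge0$ and $1\le i\le T$,
\begin{equation}\label{eq:mu}
\sum_{i'>N}\mu_{i'}(\alpha)\le\alpha^N,\qquad \mu_i(\alpha)\le\frac1i,\qquad |\mu_i'(\alpha)|\le1.
\end{equation}
The first bound holds because the sum telescopes; in particular, $\norm{\mu(\alpha)}_1\le1$. The second follows because the entries are nonincreasing in $i$. For the third, $\mu_1'=-1$, and $\mu_{i+1}'(\alpha)=i\mu_i(\alpha)-\alpha^i$ is a difference of two numbers in $[0,1]$.

The Hankel matrix $Z\in\R^{T\times T}$ of \cite{HSZ} has entries
\[ Z_{ij}:=\frac{2}{(i+j)^3-(i+j)}=\int_0^1\mu_i(\alpha)\mu_j(\alpha)\,d\alpha, \]
so that
\begin{equation}\label{eq:form}
v^\top Zv=\int_0^1\ang{v,\mu(\alpha)}^2\,d\alpha.
\end{equation}
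For a unit vector $v$, the integrand is a nonzero polynomial bounded by $1$, and hence $0<v^\top Zv\le1$. Let $\sigma_1\ge\dots\ge\sigma_T>0$ be the eigenvalues of $Z$, with orthonormal eigenvectors $\phi_1,\dots,\phi_T$.

The analysis uses three facts about $Z$, all proved in Appendix~\ref{app}.

\begin{lemma}[Size of the filters]\label{lem:mass}
For every $1\le j\le T$, we have $\sigma_j^{1/4}\norm{\phi_j}_1\le2$.
\end{lemma}

\begin{lemma}[Pointwise bound]\label{lem:coef}
For every unit vector $v$ and $\alpha\in[0,1]$, we have $|\ang{v,\mu(\alpha)}|\le3\,(v^\top Zv)^{1/4}$.
\end{lemma}

\begin{lemma}[Spectral decay]\label{lem:decay}
For positive integers $r,k$ with $r\ell<k<T$, we have $\sigma_{k+1}\le T\,4^{-r}$.
\end{lemma}

\section{The wave-filtering algorithm}

Algorithm~\ref{alg} is the algorithm analyzed in \cite{HSZ}.\footnote{As specified in the footnote to their Theorem 1, the coefficient of $y_{t-1}$ is fixed to the identity. The sign of the update follows the gradient computed in their Lemma D.5; it is reversed in their pseudocode.} If $k>T$, the filters with $j>T$ are taken to be zero. After one eigendecomposition, a round costs $O(nk(T+m))$ arithmetic operations.

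\begin{algorithm}[ht]
\caption{Online wave-filtering \cite{HSZ}}\label{alg}
\begin{algorithmic}[1]
\STATE Parameters: horizon $T$, number of filters $k$, step size $\eta$, radius $R_M$.
\STATE Choose any $M_1$ in the ball $\mathcal M:=\{M\in\R^{m\times n(k+2)}:\norm M_F\le R_M\}$.
\FOR{$t=1,\dots,T$}
\STATE Form $\tilde X_t$ by stacking $\sigma_j^{1/4}\sum_{i=1}^{T-1}\phi_j(i)\,x_{t-i}$ for $j=1,\dots,k$, then $x_{t-1}$, then $x_t$.
\STATE Output $\hat y_t:=y_{t-1}+M_t\tilde X_t$, receive $y_t$, and set $e_t:=\hat y_t-y_t$.
\STATE Let $M_{t+1}$ be the Frobenius projection of $M_t-2\eta\,e_t\tilde X_t^\top$ onto $\mathcal M$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}

Here is the precise statement. Part (a) is Theorem 1 of \cite{HSZ}, with its requirement of sufficiently large constants in $k$ and $R_M$ made explicit.

\begin{theorem}[Main]\label{thm:main}
Let $k>5\ell^2$, $R_M\ge4R_\Theta^2\sqrt k$ and $\eta>0$. Put $F:=3R_x\sqrt k$ and $E:=L_y+R_MF$. Then Algorithm~\ref{alg} satisfies
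\begin{equation}\label{eq:main}
\Regret(T)\le\frac{2R_M^2}{\eta}+2\eta TE^2F^2+8ER_\Theta^2R_x(1+\ln T).
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $k=\Theta(\Lambda\log^2T)$, $R_M=\Theta(R_\Theta^2\sqrt k)$ and $\eta=\Theta\big((R_x^2L_y\Lambda n\sqrt T\log^4T)^{-1}\big)$, then
\[ \Regret(T)\le O\big(R_\Theta^4R_x^2L_y\,\Lambda^2\,n\sqrt T\log^6T\big). \]
\item[(b)] If $k=5\ell^2+1$, $R_M=4R_\Theta^2\sqrt k$ and $\eta=R_M/(EF\sqrt T)$, then
\[ \Regret(T)\le O\big(R_\Theta^2R_xL_y\sqrt T\log^2T+R_\Theta^4R_x^2\sqrt T\log^4T\big). \]
\end{enumerate}
\end{theorem}

Section~\ref{sec:relax} shows that each LDS is imitated by a matrix in $\mathcal M$. Section~\ref{sec:regret} compares the iterates with that matrix.

\subsection{The convex relaxation}\label{sec:relax}

\begin{theorem}[Relaxation, with any initial state]\label{thm:relax}
Let $k>5\ell^2$. For each $\Theta\in\mathcal H$, there is a matrix $M_\Theta$ with $\norm{M_\Theta}_F\le4R_\Theta^2\sqrt k$ whose errors $\zeta_t:=y_{t-1}+M_\Theta\tilde X_t-y_t^\Theta$ satisfy
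\[ \norm{\zeta_t}\le 4R_\Theta^2R_x/t\qquad(1\le t\le T). \]
\end{theorem}

\begin{proof}
Expand $\mu$ along the filters:
\[ \mu(\alpha)=\sum_{j\le k}g_j(\alpha)\phi_j+\rho(\alpha),\qquad g_j(\alpha):=\ang{\phi_j,\mu(\alpha)}. \]
The coefficients $g_j$ and the entries $\rho_i$ of the residual are polynomials in $\alpha$.

We apply Lemma~\ref{lem:coef} twice. With $v=\phi_j$, it gives $|g_j(\alpha)|\le3\sigma_j^{1/4}$. If $\rho(\alpha)\ne0$, then $k<T$, and we take $v=\rho(\alpha)/\norm{\rho(\alpha)}$. This vector is orthogonal to $\phi_1,\dots,\phi_k$, so $v^\top Zv\le\sigma_{k+1}\le T^{-9}$ by Lemma~\ref{lem:decay} with $r=5\ell$. Hence $\norm{\rho(\alpha)}=\ang{v,\mu(\alpha)}\le3T^{-2}$. Since $A$ is symmetric with spectrum in $[0,1]$, it follows that
\[ \norm{g_j(A)}\le3\sigma_j^{1/4},\qquad\norm{\rho_i(A)}\le3T^{-2},\qquad\norm{\mu_t(A)}\le1/t, \]
where the last bound comes from \eqref{eq:mu}.

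Now set
\[ M_\Theta:=\big[\,M^{(1)}\;\cdots\;M^{(k)}\;\;{-D}\;\;\;CB+D\,\big],\qquad M^{(j)}:=-\sigma_j^{-1/4}\,Cg_j(A)B, \]
with $M^{(j)}:=0$ for $j>T$. Each $M^{(j)}$ has Frobenius norm at most $3R_\Theta^2$, so $\norm{M_\Theta}_F^2\le(9k+5)R_\Theta^4\le16kR_\Theta^4$. Substituting $A^i-A^{i-1}=-\mu_i(A)$ into \eqref{eq:comp} gives
\[ \zeta_t=\sum_{i=1}^{T-1}C\rho_i(A)Bx_{t-i}+C\mu_t(A)h_0. \]
Therefore $\norm{\zeta_t}\le3R_\Theta^2R_x/T+R_\Theta^2/t\le4R_\Theta^2R_x/t$.
\end{proof}

\subsection{From the relaxation to the regret bound}\label{sec:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mass}, each filtered block of $\tilde X_t$ has norm at most $2R_x$. Thus $\norm{\tilde X_t}\le R_x\sqrt{4k+2}\le F$, and $\norm{e_t}\le L_y+R_MF=E$.

Fix $\Theta\in\mathcal H$, and take $M_\Theta\in\mathcal M$ from Theorem~\ref{thm:relax}. By convexity of the squared norm,
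\begin{equation}\label{eq:convex}
\norm{\hat y_t-y_t}^2-\norm{y_t^\Theta-y_t}^2\le2\ang{e_t,\hat y_t-y_t^\Theta}=2\ang{e_t,(M_t-M_\Theta)\tilde X_t}+2\ang{e_t,\zeta_t}.
\end{equation}
Let $\Delta_t:=\norm{M_t-M_\Theta}_F^2$. Projection onto $\mathcal M$ does not increase the distance to $M_\Theta$, so
\[ \Delta_{t+1}\le\Delta_t-4\eta\ang{e_t,(M_t-M_\Theta)\tilde X_t}+4\eta^2E^2F^2. \]
The right side of \eqref{eq:convex} is therefore at most
\[ \frac{\Delta_t-\Delta_{t+1}}{2\eta}+2\eta E^2F^2+\frac{8ER_\Theta^2R_x}{t}. \]
Summing over $t$ and using $\Delta_1\le4R_M^2$ proves \eqref{eq:main}.

It remains to substitute the parameters. In both cases, $R_MF=O(R_\Theta^2R_xk)$ and $E=O(L_y+R_\Theta^2R_xk)$. In case (a), we have $1/\eta=\Theta(R_x^2L_ynk\sqrt T\log^2T)$, and so $\eta TF^2=O(\sqrt T/L_y)$. The three terms of \eqref{eq:main} are then
\[ O\big(R_\Theta^4R_x^2L_ynk^2\sqrt T\log^2T\big),\qquad O\big((L_y+R_\Theta^4R_x^2k^2)\sqrt T\big),\qquad O\big(R_\Theta^4R_x^2L_yk\log T\big). \]
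The first bound dominates, and $k^2=\Theta(\Lambda^2\log^4T)$ gives the claim. In case (b), the first two terms sum to $4R_MFE\sqrt T$, which dominates the third, and $k=O(\log^2T)$.
\end{proof}

\section{Conclusion}

The regret bound for wave-filtering follows from the inequalities \eqref{eq:mu} and from polynomial approximation of exponentials on dyadic blocks. Beyond the integral formula \eqref{eq:form}, the Hankel structure of $Z$ is never used. The same arguments may therefore help with filter banks built from other families of impulse responses, where no structured-matrix theory is available.

\appendix

\section{Three properties of the Hankel matrix}\label{app}

The three proofs below are independent of one another.

\subsection{The $\ell_1$ norms of the filters}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Write $(\sigma,\phi)=(\sigma_j,\phi_j)$ and $N:=\lfloor\sigma^{-1/2}\rfloor$. By Cauchy--Schwarz, the coordinates $i\le N$ contribute at most $\sqrt N\le\sigma^{-1/4}$ to $\norm\phi_1$. The others contribute $\ang{\phi,s}$, where $s_i:=\operatorname{sign}\phi(i)$ for $i>N$, and $s_i:=0$ otherwise. We have $Z\succeq\sigma\phi\phi^\top$, and $|\ang{s,\mu(\alpha)}|\le\alpha^N$ by \eqref{eq:mu}. Hence
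\[ \sigma\ang{\phi,s}^2\le s^\top Zs\le\int_0^1\alpha^{2N}\,d\alpha=\frac1{2N+1}\le\sigma^{1/2}, \]
so $\ang{\phi,s}\le\sigma^{-1/4}$ as well.
\end{proof}

\subsection{From an average to a pointwise bound}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
Let $\delta:=(v^\top Zv)^{1/2}\in(0,1]$, and choose a subinterval of $[0,1]$ of length $\delta$ containing $\alpha$. By \eqref{eq:form}, the mean of $\ang{v,\mu(\cdot)}^2$ on this interval is at most $\delta$. So the interval contains a point $\beta$ with $|\ang{v,\mu(\beta)}|\le\sqrt\delta$. By \eqref{eq:mu}, the difference $w:=\mu(\alpha)-\mu(\beta)$ satisfies
\[ \norm w^2\le\norm w_1\norm w_\infty\le2\delta. \]
Thus $|\ang{v,\mu(\alpha)}|\le\sqrt\delta+\sqrt{2\delta}\le3\sqrt\delta$.
\end{proof}

\subsection{Spectral decay by counting dimensions}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Index the coordinates by the exponent $u=i-1\in\{0,\dots,T-1\}$. The $\ell$ blocks $N/2\le u<N$, for $N=2,4,\dots,2^\ell$, cover all $u\ne0$. Let $V\subseteq\R^T$ consist of the vectors that agree on each block with some polynomial in $u$ of degree less than $r$. Then $\dim V\le r\ell+1\le k$.

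Fix $\alpha\in(0,1]$ and a block, and put $\lambda:=N\ln(1/\alpha)\ge0$. Then
\[ \alpha^u=e^{-\lambda}e^{\lambda(1-u/N)}=\sum_{q\ge0}\frac{e^{-\lambda}\lambda^q}{q!}\Big(1-\frac uN\Big)^q. \]
The weights $e^{-\lambda}\lambda^q/q!$ are nonnegative and sum to $1$, and $0<1-u/N\le1/2$ on the block. So the terms with $q\ge r$ total at most $2^{-r}$. Dropping them and multiplying by $1-\alpha$, we find that $\mu(\alpha)$ is within Euclidean distance $\sqrt T\,2^{-r}$ of $V$.

Since $\dim V\le k$, the span of $\phi_1,\dots,\phi_{k+1}$ contains a unit vector $v$ orthogonal to $V$. For this vector,
\[ \sigma_{k+1}\le v^\top Zv=\int_0^1\ang{v,\mu(\alpha)}^2\,d\alpha\le T\,4^{-r}.\qedhere \]
\end{proof}

\end{document}
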